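\documentclass[pre]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Storage Capacity of Bistable Gradient Networks with Fixed and Pulsed Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how many random binary patterns the bistable gradient network (BGN) with $N$ nodes and Hebbian synapses can retrieve. At fixed coupling $\gamma>1/3$ we find the exact threshold $c_*N/(2\ln N)$ for error-free retrieval in bounded time. The input is a retrieval state with sign errors that are placed independently of the patterns and would be corrected in the absence of crosstalk. At extensive loading, we show that nonnegative time-dependent couplings cannot reduce a positive density of such errors below an explicit floor in bounded time. Couplings that change sign remove the floor. For every loading $\alpha<1$ there is a train of coupling pulses, depending only on $\alpha$, under which with high probability every pattern is retrieved exactly from every input within a small Hamming distance proportional to $N$. The synapses and the nodes are unchanged. Exact retrieval uses pulses of growing height, while a bounded periodic train reaches any prescribed positive error density.
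\end{abstract}

\maketitle

\section{Introduction}

The storage capacity of an attractor network is limited by crosstalk among its memories. In the Hopfield network (HN) \cite{Hopfield} with the Hebb rule, a given pattern is exactly stable up to $p\approx N/(2\ln N)$ stored patterns \cite{MPRV}. A number proportional to $N$ can be stored if a positive density of errors is accepted \cite{Newman,KP}, and replica theory puts that limit at $0.138N$ \cite{AGS}. It is natural to ask whether different nodes can do better with the same synapses.

The bistable gradient network, or BGN, was introduced by Chinarov and Menzinger \cite{CM}. Its nodes are real variables which descend the energy $\sum_i(x_i^4/4-x_i^2/2)-\frac\gamma2x^TWx$, so that
\begin{equation}
\dot x_i=f(x_i)+h_i,\qquad f(x)=x-x^3,\qquad h=\gamma Wx. \label{dyn}
\end{equation}
The patterns $\xi^1,\dots,\xi^p$ are the columns of an $N\times p$ matrix $\Xi$ of independent uniform signs, and the synapses follow the Hebb rule
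\begin{equation}
W=Q-\frac pN I,\qquad Q=\frac1N\Xi\Xi^T .
\end{equation}
A node is bistable as long as $|h_i|<h_c=2\sqrt3/9$. The only control parameter is the coupling $\gamma$.

McGraw and Menzinger \cite{MM1} showed that at low loading the retrieval states have amplitude $\sqrt{1+\gamma}$ and correct sign errors when $\gamma>1/3$. They also announced a trade-off between capacity and fault tolerance, which they examined numerically in \cite{MM2}. Weak coupling stabilized more patterns than in the HN, but corrupted inputs were then only partly repaired. This leaves open whether the BGN can store more than the HN and still correct its input.

In this paper we answer that question in three steps. Section \ref{fixed} gives the exact capacity for error-free retrieval in bounded time at fixed $\gamma$. The input there has the retrieval amplitude, and its errors are independent of the patterns and correctable without crosstalk. The BGN can beat the HN when the errors are few, but never when they have positive density. Section \ref{floor} shows that at extensive loading no nonnegative schedule $\gamma(t)$ removes such a density of errors in bounded time. Section \ref{pulsed} contains the main result. If $\gamma(t)$ may change sign and become large, the same network retrieves every pattern exactly at any loading $p/N\to\alpha\in(0,1)$, from all inputs with a sufficiently small density of errors. The schedule is fixed in advance and uses no information about the patterns or the state.

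One pattern per node is the capacity of the pseudo-inverse rule \cite{PGD,KS}, which is approached by the dreaming rules \cite{FAB,Stojnic}. These rules change the synapses. With Hebbian synapses, capacity has been raised by non-monotonic or two-stage neurons \cite{Morita,YA,KM} and by activity-dependent gating \cite{gating}, all of which change the nodes. Discrete hysteretic neurons were considered in \cite{YS}. Here only one global number is varied. Our construction borrows the novelty filter of \cite{KO}, the restricted isometry approach to sparse errors \cite{CT}, and the reversal of a linear evolution familiar from spin echoes \cite{Hahn}. Section \ref{fixed} uses the cavity idea \cite{MPV}, and section \ref{floor} rests on the mean field theorem of \cite{Han}.

We write $|v|$ for the Euclidean norm, $\|v\|=|v|/\sqrt N$ for a state vector, and $\|A\|$ for an operator norm. The $i$-th row of $\Xi$ is $\Xi_i$, and $\Xi_J$ consists of the rows in a set $J$. The vector $v_J$ equals $v$ on $J$ and zero elsewhere. Scalar functions act on vectors componentwise. ``W.h.p.'' means with probability tending to one as $N\to\infty$. Constants $C$ may change from line to line, and auxiliary symbols are local to each section.

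\section{Storage and retrieval at fixed coupling\label{fixed}}

Put $M=\sqrt{1+\gamma}$, $\kappa=2+2\gamma$ and $s=1/\sqrt3$. The input is $M\xi^1$ with $k\ge1$ signs reversed, at positions independent of the patterns, where
\[
\frac{\ln k}{\ln N}\to\theta\in[0,1],\qquad \frac kN\to\delta\in[0,\tfrac12).
\]
Let $I_+$ and $I_-$ be the initially correct and incorrect nodes, and let $\pi_\pm=|I_\pm|/N$. Without crosstalk the two classes would obey
\begin{equation}
\dot X_\tau=f(X_\tau)+\gamma m,\qquad m=\sum_{\tau=\pm}\pi_\tau X_\tau,\qquad X_\pm(0)=\pm M. \label{mf}
\end{equation}
Call $\delta$ \emph{correctable} if the solution with $\pi_-=\delta$ tends to $(M,M)$. For $\gamma>1/3$ we have $\gamma M>h_c$, so $\delta=0$ is correctable. Since $(M,M)$ is linearly stable, so is every small $\delta$. Define
\begin{equation}
z_\pm=\frac{2+2\gamma}{2+3\gamma}\left(1\pm\frac{h_c}{\gamma\sqrt{1+\gamma}}\right),\qquad
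c_*=\min\left\{z_+^2,\ \frac{z_-^2}{\theta}\right\},
\end{equation}
with $c_*=z_+^2$ when $\theta=0$.

\begin{theorem}\label{T1}
Let $\gamma>1/3$, let $\delta$ be correctable, and let $p\sim cN/(2\ln N)$ with $0<c\neq c_*$. There is a time $T$, independent of $N$, with the following properties.

(a) If $c<c_*$, then w.h.p. all signs agree with $\xi^1$ at all $t\ge T$.

(b) If $c>c_*$, then for each fixed $t\ge T$, w.h.p. some sign is wrong at time $t$.

(c) If $c_*<c<\frac32c_*$, then w.h.p. some node has the wrong sign at all $t\ge T$.
\end{theorem}

By (c), allowing unlimited time does not move the point at which retrieval first fails. The corresponding stability threshold of the HN is $c=1$. The constant $z_+^2$ decreases from $256/81$ at $\gamma=1/3$ to $4/9$ as $\gamma\to\infty$, and crosses $1$ near $\gamma=1.05$. This agrees with the gain in stability seen for $\gamma\lesssim1$ in \cite{MM2}. On the other hand $z_-<1$ for every $\gamma$, so $c_*<1$ whenever $\delta>0$.

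\subsection{Crosstalk and the local fields}

Changing the signs of the variables, we may take $\xi^1=\mathbf 1$, so that $\Xi_i=(1,A_i)$ with independent sign vectors $A_i$. In this section $\alpha=p/N\to0$. Define
\[
a^\sigma=\frac1N\sum_{j\in I_\sigma}A_j,\qquad \zeta_i^\sigma=A_i\cdot a^\sigma,\qquad \zeta_i=\zeta_i^++\zeta_i^- .
\]

\begin{lemma}\label{cross}
(a) For fixed $z>0$, $P(|\zeta_i|>z)\le N^{-z^2/c+o(1)}$. W.h.p. $\max_i|\zeta_i^\sigma|\le\sqrt{c\pi_\sigma}+o(1)$.

(b) Let $I$ be a fixed set of $N^{\theta'+o(1)}$ nodes and let $0<z<\sqrt{c\theta'}$. W.h.p. some $i\in I$ has $\zeta_i^\sigma=-z\pi_\sigma+o(1)$ for both $\sigma$.
\end{lemma}

\begin{proof}
For a fixed set $J$, the vector $N^{-1}\sum_{j\in J}A_j$ has squared length $(1+o(1))\alpha|J|/N$ and entries at most $N^{-1/3}$ in size. By the inequalities of Bernstein and Hoeffding, this fails with probability smaller than any power of $N$. Omitting row $i$ from $a^\sigma$ changes $\zeta_i^\sigma$ by at most $\alpha$. Hoeffding's inequality for $A_i$ then gives (a).

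For (b), choose $J\subset I$ with $|J|=\lceil N^{\theta''}\rceil$ and $z^2/c<\theta''<\theta'$. As in (a), the rows in $J$ contribute $o(1)$ to every $\zeta_i^\sigma$. Let $\tilde a^\sigma$ be $a^\sigma$ without these rows, and put $\tilde a=\tilde a^++\tilde a^-$. By polarization, $\tilde a\cdot\tilde a^\sigma=\alpha(\pi_\sigma+o(1))$.

Condition on the rows outside $J$, and tilt the law of $A_i$, $i\in J$, by $\exp(-zA_i\cdot\tilde a/\alpha)$. The entries of $\tilde a/\alpha$ tend to zero, so $A_i\cdot\tilde a^\sigma$ has tilted mean $-z\pi_\sigma+o(1)$ and variance $O(\alpha)$. Undoing the tilt, the required event has probability at least $\exp[-(z^2+o(1))/2\alpha]=N^{-z^2/c+o(1)}$. The $|J|$ trials are independent, so w.h.p. one succeeds.
\end{proof}

The crosstalk is amplified by the linear response of the other nodes. This response is described by
\begin{equation}
\dot R_{\tau\sigma}=f'(X_\tau)R_{\tau\sigma}+\gamma Y_\sigma,\qquad
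Y_\sigma=X_\sigma+\sum_\tau\pi_\tau R_{\tau\sigma},\qquad R_{\tau\sigma}(0)=0. \label{resp}
\end{equation}
For all $\pi_\pm$, the system (\ref{mf}), (\ref{resp}) has the linearly stable equilibrium $X_\tau=M$, $R_{\tau\sigma}=\gamma M/\kappa$. Since $\delta$ is correctable, the solution approaches it exponentially, uniformly in large $N$. The solution also converges, uniformly in $t$, to the one with $\pi_-=\delta$. We will show that the field at node $i$ is close to
\begin{equation}
H_i(t)=\gamma\Big[m(t)+\sum_\sigma Y_\sigma(t)\zeta_i^\sigma\Big].
\end{equation}
Given $s'\in(s,1)$, $\epsilon>0$ and $T$, call node $i$ \emph{regular} if every solution of $\dot x=f(x)+h(t)$ with $x(0)=x_i(0)$ and $|h-H_i|\le\epsilon$ satisfies $x(t)\ge s'$ for all $t\ge T$.

\begin{lemma}\label{track}
In probability, $\max_i|h_i-H_i|\to0$ uniformly on bounded time intervals. If, for some fixed $s',\epsilon,T$, w.h.p. at most $N^{1/3}$ nodes are not regular, then the convergence is uniform on $[0,\infty)$.
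\end{lemma}

\begin{proof}
An $n\times p$ sign matrix $B$ satisfies $\|B^TB-nI\|\le C(\sqrt{n(p+u)}+p+u)$ with probability at least $1-2e^{-u}$ \cite{Vershynin}. With a union bound over $J$, it follows that w.h.p.
\begin{equation}
\|Q\|\le1+o(1),\qquad \Big\|\frac1N\sum_{j\in I_\tau}A_jA_j^T-\pi_\tau I\Big\|=o(1),\qquad
\|\Xi_J\|^2\le C\Big(p+|J|\ln\frac{eN}{|J|}\Big)\ \text{ for all }J. \label{norms}
\end{equation}
Also $\|(\zeta^\sigma)^2\|=o(\sqrt\alpha)$ w.h.p., because $E(\zeta_i^\sigma)^4=O(\alpha^2)$. We work on these events.

\emph{The cavity systems.} The $H_i$ are bounded. Hence $|x_i|$ stays below a constant $x_{\max}>M$ as long as $|h_i-H_i|\le\epsilon$. Choose $g_0$ equal to $f$ on $[-x_{\max},x_{\max}]$. Choose $g_1$ equal to $f$ on $[s',x_{\max}]$, with $g_1'\le-\nu<0$ everywhere. Both are to have bounded first and second derivatives. Let $g=g_0$ for $t\le T$ and $g=g_1$ afterwards. For each $i$, delete node $i$ and consider, with the original initial condition,
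\begin{equation}
\dot y_j=g(y_j)+\gamma\sum_{l\ne i}w_{jl}y_l+u_j(t),\qquad j\ne i. \label{cav}
\end{equation}
Write $\mathbf m^{i,u}=N^{-1}\sum_{j\ne i}\Xi_jy_j$ for its overlap vector. For a fixed forcing $u$, this vector is independent of $A_i$.

After time $T$, (\ref{cav}) is a contraction on the ball $\|y-M\mathbf 1\|\le2\eta$, for a small constant $\eta$ independent of $T$. To see this, let $v$ be the difference of two states in the ball. The difference quotients of $g_1$ are at most $-\nu$. Since $f'(M)=-2-3\gamma$, they are at most $-1-3\gamma$ outside a set $J$ of at most $C\eta^2N$ nodes. For small $\eta$, (\ref{norms}) gives
\[
\gamma v^TWv\le\frac{2\gamma}N\big(|\Xi^Tv_{J^c}|^2+|\Xi^Tv_J|^2\big)\le3\gamma|v_{J^c}|^2+\frac\nu2|v_J|^2,
\]
which proves the contraction. Increase $T$ so that $|X_\tau-M|\le\eta<M-s'$ for $t\ge T$. Regular nodes remain regular.

\emph{An approximate solution.} For $j\in I_\tau$ put $\hat x_j=X_\tau+\sum_\sigma R_{\tau\sigma}\zeta_j^\sigma$. Its time derivative is $f(X_\tau)+f'(X_\tau)(\hat x_j-X_\tau)+H_j$. By (\ref{norms}), uniformly in $t$,
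\[
\frac1N\Xi^T\hat x=\hat{\mathbf m}+o(\sqrt\alpha),\qquad \hat{\mathbf m}=\Big(m,\ \sum_\sigma Y_\sigma a^\sigma\Big),\qquad H_j=\gamma\,\Xi_j\cdot\hat{\mathbf m}.
\]
Deleting one node changes the overlap vector by $O(\sqrt p/N)$. Taylor's formula therefore shows that $\hat x$ solves each system (\ref{cav}) with a forcing of norm $o(\sqrt\alpha)$.

We use Gronwall's inequality up to time $T$ and the contraction afterwards. Comparison with $\hat x$ shows that solutions with $\sup_t\|u\|=o(1)$ stay in the ball for $t\ge T$. Any two of them obey
\begin{equation}
|\mathbf m^{i,u}(t)-\mathbf m^{i,u'}(t)|\le C\int_0^te^{-\nu_1(t-t')}\|u(t')-u'(t')\|\,dt' \label{stab}
\end{equation}
with a constant $\nu_1>0$.

Let $\hat{\mathbf m}^i$ be $\hat{\mathbf m}$ with row $i$ omitted from $a^\sigma$. Then $\mathbf m^{i,0}-\hat{\mathbf m}^i$ is independent of $A_i$ and has length $o(\sqrt\alpha)$. By Hoeffding's inequality, its product with $\Xi_i$ is $o(\sqrt{\alpha\ln N})=o(1)$, except with probability $N^{-5}$.

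Put $L=\ln^2N$ and take a union bound over $i$ and a time grid of mesh $1/N$ in $[0,T+2L]$. The overlap vectors have bounded speed, so the grid suffices. After $T+L$ they are constant up to $O(e^{-L/C})$, by exponential convergence. Thus, uniformly in $i$ and $t$,
\begin{equation}
\gamma\,\Xi_i\cdot\mathbf m^{i,0}=H_i+o(1). \label{unforced}
\end{equation}

\emph{Sparse forcing.} Let $\mathcal U$ consist of the forcings that vanish up to time $T$ and afterwards act on at most $N^{1/3}$ nodes, with components and their time derivatives bounded by a fixed constant. We claim that w.h.p., uniformly in $i$, $t$ and $u\in\mathcal U$,
\begin{equation}
\Xi_i\cdot(\mathbf m^{i,u}-\mathbf m^{i,0})=o(1). \label{forced}
\end{equation}
If $t>T+2L$, we may erase the forcing before $t-L$ and shift that time to $T+L$, at a cost $O(\sqrt p\,e^{-L/C})$. So it suffices to take $t\le T+2L$, allowing a jump at $T+L$.

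Approximate $u$ by a step function whose time steps and value mesh are of order $N^{-1/6}$. The error has norm $O(N^{-1/2})$, so by (\ref{stab}) it changes (\ref{forced}) by $O(\sqrt\alpha)$. There are $\exp O(N^{1/2}\ln^3N)$ such step functions. For each of them the difference of overlap vectors has length $O(N^{-1/3})$. Its product with $\Xi_i$ exceeds $2N^{0.3}$ times that length with probability at most $2\exp(-N^{0.6}/2)$. A union bound over step functions, nodes and grid times proves (\ref{forced}).

\emph{Conclusion.} Follow the true trajectory until the first time $t_*$ at which $\max_i|h_i-H_i|=\epsilon$. The forcing $u_j=f(x_j)-g(x_j)$ vanishes up to time $T$, and afterwards it vanishes at regular nodes. Continued as a constant beyond $t_*$, it lies in $\mathcal U$ under the hypothesis of the second assertion.

The nodes $j\ne i$ solve (\ref{cav}) with forcing $u_j+\gamma w_{ji}x_i$, and the last term has norm $O(\sqrt p/N)$. By (\ref{stab}), $h_i=\gamma\,\Xi_i\cdot\mathbf m^{i,u}+O(\alpha)$. Equations (\ref{unforced}) and (\ref{forced}) now give $h_i=H_i+o(1)$ up to $t_*$, so $t_*=\infty$. Without the hypothesis the same argument applies up to $T$, which may be taken arbitrarily large.
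\end{proof}

\subsection{Error correction and the capacity threshold}

From now on we take $\pi_-=\delta$ in (\ref{mf}) and (\ref{resp}), which changes $H_i$ by $o(1)$. A node supplied by Lemma \ref{cross}(b) has $H_i=H^z+o(1)$, where
\[
H^z=\gamma(m-zY),\qquad Y=\sum_\sigma\pi_\sigma Y_\sigma .
\]
We first show that errors in the input can only increase the relative amplification of the crosstalk.

\begin{lemma}\label{amp}
Let $\rho(t)=(\gamma/\kappa)(1-e^{-\kappa t})$. Then $0<m\le M$ and $Y\ge(1+\rho)m$. If $\delta=0$, then $m=M$ and $Y=(1+\rho)M$.
\end{lemma}

\begin{proof}
The triangle $|X_-|\le X_+\le M$ is invariant under (\ref{mf}), as one checks on its sides, and the equilibrium at the origin is not reached. Hence $M\ge m\ge(1-2\delta)X_+>0$.

Put $R_\tau=\sum_\sigma\pi_\sigma R_{\tau\sigma}$, $R=\sum_\tau\pi_\tau R_\tau=Y-m$, $q_\tau=M^2-X_\tau^2$ and $q=\sum_\tau\pi_\tau q_\tau$. Then
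\[
\dot R_\tau=(3q_\tau-\kappa-\gamma)R_\tau+\gamma(m+R).
\]
Since $q_-\ge q_+\ge0$, we have $R_-\ge R_+\ge0$. Chebyshev's sum inequality gives
\[
\dot m=\sum_\tau\pi_\tau q_\tau X_\tau\le qm,\qquad \dot R\ge\gamma m-\kappa R+3qR .
\]
Thus $\frac d{dt}(R/m)\ge\gamma-\kappa R/m$, and so $R/m\ge\rho$. If $\delta=0$, then $X_+=M$ and equality holds throughout.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
As $t\to\infty$, $H_i$ tends uniformly to $\gamma M[1+(1+\gamma/\kappa)\zeta_i]$. This equals $\mp h_c$ at $\zeta_i=-z_\pm$. For any small $\epsilon'>0$ we can therefore choose $s',\epsilon,T$ so that two kinds of node are regular.

First, a node with $\zeta_i\ge-z_-+\epsilon'$ has $H_i\ge h_c+2\epsilon$ after a fixed time. Since $f\ge-h_c$ on $(-\infty,1]$, it passes $s'$ in bounded time and stays above it.

Second, if $\delta=0$, a node of $I_+$ with $\zeta_i\ge-z_++\epsilon'$ has $H_i=\gamma M[1+(1+\rho)\zeta_i]+o(1)\ge-h_c+2\epsilon$ at all times. It never falls below $s'$, provided $f(s')>h_c-\epsilon$.

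By Lemma \ref{cross}(a), the expected number of remaining nodes is at most
\[
N^{1-(z_+-\epsilon')^2/c+o(1)}+N^{\theta-(z_--\epsilon')^2/c+o(1)} .
\]
(If $\delta>0$, then $\theta=1$ and the second term accounts for both classes.) For small $\epsilon'$ this is $o(1)$ when $c<c_*$, and $o(N^{1/3})$ when $c<\frac32c_*$. Lemma \ref{track} now proves (a), and it controls the fields for all times in case (c). It remains to find, for $c>c_*$, a node that is wrong from some fixed time on, for as long as the fields are controlled.

Suppose first that $c\theta>z_-^2$. Apply Lemma \ref{cross}(b) to $I_-$ with $z_-<z<\sqrt{c\theta}$. Since $\inf_tY>0$, the field at the resulting node is at most $H^{z_-}$ for large $N$. By Lemma \ref{amp},
\[
H^{z_-}\le\gamma M[1-z_-(1+\rho)]=h_c+Be^{-\kappa t},\qquad
B=\frac{\gamma(\gamma M-h_c)}{2+3\gamma}\le\frac{(M+s)^2(M-2s)}3 .
\]
The variable $y=-s-x_i$ starts at $y_0=M-s$ and obeys $\dot y\ge-y^2(y+3s)-Be^{-\kappa t}$. Put $\ell=y_0(y_0+3s)$. Then $\kappa-\ell=M^2-Ms+2s^2\ge(M+s)^2/3$, so $B/(\kappa-\ell)<y_0$. The function
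\[
e^{-\ell t}\Big[y_0-\frac{B}{\kappa-\ell}\big(1-e^{-(\kappa-\ell)t}\big)\Big]
\]
therefore lies in $(0,y_0]$ and is a subsolution. Hence $x_i<-s$, and the error is not corrected.

Otherwise $c>z_+^2$ and $c\theta\le z_-^2$. Apply Lemma \ref{cross}(b) to $I_+$ with $z_+<z<\sqrt c$. After a fixed time the field at this node stays below $-h_c$ by a fixed amount. Since $f\le h_c$ on $[-1,\infty)$, the node becomes negative in bounded time and remains so.
\end{proof}

\section{Residual errors: Nonnegative coupling\label{floor}}

We now turn to extensive loading and let the coupling vary. A \emph{schedule} is a piecewise constant function $\gamma(t)$, independent of $N$ and of the patterns, with finitely many steps in each bounded interval. We will show that nonnegative schedules leave an error floor which is the same for a large class of local potentials. Let $\Phi$ be the standard normal distribution function.

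\begin{theorem}\label{T2}
Let $f(x)=x-x^3$, or let $f$ be any odd $C^3$ function with bounded first three derivatives. Let $\gamma(t)\ge0$ be a schedule and let $p/N\to\alpha\in(0,\infty)$. Start from a fixed positive multiple of $\xi^1$ with $k$ signs reversed, at positions independent of the patterns, where $k/N\to\delta\in(0,\frac12)$. Then for all fixed $t\ge0$ and $\epsilon>0$, w.h.p.
\begin{equation}
\frac1N\#\{i:\xi_i^1x_i(t)\le\epsilon\}\ \ge\ \delta\,\Phi(-1/\sqrt\alpha)-\epsilon . \label{floorbound}
\end{equation}
\end{theorem}

\begin{proof}
Again take $\xi^1=\mathbf 1$. Then $W=N^{-1}\mathbf 1\mathbf 1^T+BB^T-(p/N)I$, where the $N\times(p-1)$ matrix $B$ has independent entries $\pm N^{-1/2}$. W.h.p. $\|W\|\le C$. It suffices to prove (\ref{floorbound}) for approximations of $x(t)$ that are arbitrarily accurate in $\|\cdot\|$, uniformly in $N$.

\emph{Reduction to discrete time.} In the cubic case, differentiating $N^{-1}\sum_ix_i^4$ shows that $\int_0^t\|x^3\|^2\le C$. Define $c_\lambda(y)=u^3$, where $u+\lambda u^3=y$. This function is odd and has bounded derivatives, and
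\[
(x-y)(c_\lambda(y)-x^3)\le\lambda u^3(x^3-u^3)\le\lambda x^6/4 .
\]
By Gronwall's inequality, replacing the cube by $c_\lambda$ changes $x(t)$ by $O(\sqrt\lambda)$. We may therefore assume that $f$ has bounded derivatives.

The Euler scheme $x^{n+1}=F(x^n)+\gamma_nWx^n$ then has error $O(\Delta)$. Here $F(x)=x+\Delta f(x)$ is odd, and increasing for small $\Delta$, while $\gamma_n\ge0$ is the integral of $\gamma$ over the $n$-th step.

\emph{The mean field process.} We use the state evolution theorem of \cite[Sec.~2.3]{Han}, applied to the symmetric matrix with off-diagonal blocks $B$ and $B^T$. For the iteration $x^{n+1}=F(x^n)+\gamma_n[m_n\mathbf 1+(BB^T-\alpha I)x^n]$ with constants $m_n$, it says that the empirical law of $x^n$ converges in probability to the law of $X^n$, where
\begin{equation}
X^{n+1}=F(X^n)+\gamma_n\Big[\psi_n+\alpha\sum_{l<n}K_{nl}X^l\Big],\qquad \psi=m+\sqrt\alpha\,KU . \label{se}
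\end{equation}
Here $X^0$ has the limiting law of the input. The vector $U$ is centred Gaussian and independent of $X^0$, with $EU_nU_l=EX^nX^l$. Finally $K=(I-G)^{-1}$, where $G_{nl}=E\,\partial X^n/\partial\psi_l$ is strictly lower triangular. We choose $m_n=EX^n$ recursively. By induction, this iteration then differs from the Euler scheme by $o(1)$ in norm.

\emph{Monotonicity.} Write $X^n=\mathcal X_n(X^0,\psi)$, holding the coefficients in (\ref{se}) fixed. The map $\mathcal X_n$ is odd. If $\mathcal X_0,\dots,\mathcal X_n$ are nondecreasing in all arguments, then the rows of $G$ and $K-I$ up to row $n$ are nonnegative, and so $\mathcal X_{n+1}$ is nondecreasing. Thus all these maps are nondecreasing, and $K\ge I$ entrywise.

The input takes values $a$ and $-a$ with probabilities $1-\delta$ and $\delta$. For any symmetrically distributed vector $V$, the variables $\mathcal X_n(a,V)$ and $-\mathcal X_n(-a,V)$ have the same law. Together with monotonicity this gives $E\mathcal X_n(a,V)\ge0$. Hence, by induction,
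\[
m_n\ge E\mathcal X_n(X^0,\sqrt\alpha KU)=(1-2\delta)E\mathcal X_n(a,\sqrt\alpha KU)\ge0 .
\]
Now write $U=Zm+U'$, where $Z$ is standard normal and $U'$ is an independent centred Gaussian vector with the covariance of $X$. On the event $Z\le-1/\sqrt\alpha$ we have $\psi\le m-Km+V\le V$, where $V=\sqrt\alpha KU'$. Therefore
\[
P(X^n\le0)\ge\Phi(-1/\sqrt\alpha)\,\delta\,\big[P(\mathcal X_n(a,V)\le0)+P(\mathcal X_n(-a,V)\le0)\big].
\]
The bracket is at least one, by the symmetry just noted. This proves (\ref{floorbound}).
\end{proof}

\section{Pulsed coupling and retrieval near saturation\label{pulsed}}

The floor arises because the response of the network always reinforces the crosstalk. We will now show that it disappears when the coupling may change sign. Call a state \emph{$\delta$-close} to a pattern $\xi$ if $|x_i|\le1+\delta$ for all $i$, and $|x_i-\xi_i|\le\delta$ for all but at most $\delta N$ nodes. In particular, a sign vector within Hamming distance $\delta N$ of $\xi$ is $\delta$-close to it.

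\begin{theorem}\label{T3}
For every $\alpha\in(0,1)$ there are $\delta_0\in(0,1)$, $\lambda>1$, times $0=t_0<t_1<\cdots$ and a schedule $\gamma(t)$, all depending only on $\alpha$, with the following property. Let $p/N\to\alpha$ and put $\delta_n=\delta_0^{\lambda^n}$. W.h.p., for every $\mu$, every $x(0)$ that is $\delta_0$-close to $\xi^\mu$ and every $n$, the solution of (\ref{dyn}) at time $t_n$ is $\delta_n$-close to $\xi^\mu$. Moreover:

(a) All signs are correct at $t_n$ once $\delta_n<1/N$. This takes a time $O(\ln N)$, during which $|\gamma|\le N^4$. If the coupling is then switched off, the state converges to $\xi^\mu$.

(b) For every $\epsilon>0$, repeating a suitable initial segment $[0,t_n]$ gives a bounded periodic schedule under which the state is $\epsilon$-close to $\xi^\mu$ at the end of every period.
\end{theorem}

Part (b) reaches arbitrarily small error densities in bounded time, which Theorem \ref{T2} forbids for $\gamma\ge0$.

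The mechanism is as follows. A short negative pulse contracts the pattern subspace, so that the correct nodes collapse to near zero and only the incorrect ones remain large. During a pause, the cubic force acts essentially on those nodes alone. An equal positive pulse then undoes the first pulse, and its crosstalk with it. What remains is the pattern, together with an amplified kick at the incorrect nodes.

\subsection{The synaptic matrix on small sets of nodes}

We use three published facts about sign matrices.

(F1) $\|Q\|\to\lambda_+=(1+\sqrt\alpha)^2$, and the spectral distribution of $Q$ tends to the Marchenko--Pastur law, both in probability. This law has an atom $1-\alpha$ at zero and positive density just below $\lambda_+$ \cite{BS}.

(F2) If $p/n\le\alpha'<1$, the least singular value of an $n\times p$ sign matrix is at least $c\sqrt n$, except with probability $2e^{-cn}$, where $c=c(\alpha')>0$ \cite{RV1}.

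(F3) Let $B$ be an $n\times p$ sign matrix and let $u\ge n$. For a fixed matrix $R$ and a fixed vector $v$, with probability at least $1-e^{-u}$,
\[
\|BRB^T-(\operatorname{tr}R)I\|\le C\|R\|(\sqrt{pu}+u),\qquad |Bv|\le C|v|\sqrt u .
\]
This is the Hanson--Wright inequality \cite{RV2}, combined with a net on the unit sphere.

For a set $S$ of nodes, let $Q_S$ be $Q$ with the rows and columns in $S$ set to zero. Let $\hat Q_S=N^{-1}\sum_{j\notin S}\Xi_j\Xi_j^T$, which has the same nonzero spectrum. By (F1), (F2) and a union bound, there are $a,\sigma_0\in(0,1)$ such that w.h.p. every $\hat Q_S$ with $|S|\le\sigma_0N$ has its spectrum in $[a,b]$, where
\[
\eta=a/8,\qquad b=\lambda_++\eta .
\]
Let $\Omega$ be the closed complex $\eta$-neighbourhood of $\{0\}\cup[a,b]$. It has two components. Below, $\varphi$ is any function holomorphic near $\Omega$, and $[\varphi]=\max_\Omega|\varphi|$. We write $A^\circ$ for the off-diagonal part of a matrix, and put
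\[
\omega(\sigma)=\sqrt{\sigma\ln(e/\sigma)}\le C\sigma^{2/5},\qquad \omega_S=\omega(|S|/N).
\]
In this section constants $C$ depend only on $\alpha$.

\begin{lemma}\label{matrix}
After decreasing $\sigma_0$, there are $q\in(0,1)$ and an event of probability tending to one on which the following hold, for all $\varphi$ and all $|S|\le\sigma_0N$.

(a) The $S\times S$ block of $\varphi(Q)^\circ$ has norm at most $C[\varphi]\omega_S$.

(b) For all $i$ and $\Gamma\ge0$, $(e^{-\Gamma Q})_{ii}\ge q$ and $(e^{\Gamma Q})_{ii}\ge qe^{(b-2\eta)\Gamma}$.

(c) Suppose that for each $S$ a vector $v^S$ is given which vanishes on $S$ and depends only on the rows outside $S$. For any $\Gamma\ge1$, outside a further event of probability at most $N^{-3\Gamma}$,
\[
\|(\varphi(Q)-\varphi(Q_S))v^S\|\le C\Gamma[\varphi]\,\|v^S\|\,\omega_S\quad\text{for all }S,\varphi .
\]
\end{lemma}

\begin{proof}
By Cauchy's formula it suffices, in (a) and (c), to treat resolvents at points $w\in\partial\Omega$. These have norm at most $1/\eta$, so a grid of mesh $1/N$ on $\partial\Omega$ is enough. We apply (F3) to $\Xi_S$, conditionally on the other rows, with $u=10|S|\ln(eN/|S|)$ in (a) and $\Gamma$ times this value in (c). This allows a union bound over all sets and grid points, with the stated probabilities.

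By Schur's formula, the $S\times S$ block of $(Q-w)^{-1}$ is the inverse of
\[
-wI-\frac wN\,\Xi_S(\hat Q_S-w)^{-1}\Xi_S^T=\ell I+\mathcal E ,
\]
where $\ell$ is a scalar and $\|\mathcal E\|\le C\omega_S$ by (F3). The inverse has norm at most $1/\eta$, so $|\ell|\ge\eta/2$ when $\sigma_0$ is small. The block is thus within $C\omega_S$ of a multiple of the identity. This proves (a).

Taking $|S|=2$, the same argument shows that for each polynomial $\varphi$ all diagonal entries of $\varphi(Q)$ agree up to $o(1)$. By (F1), the spectral measure of $Q$ at node $i$ therefore tends to the Marchenko--Pastur law, uniformly in $i$. There is no spectrum in $(0,a)$, so this measure gives mass at least some $q>0$ to both $\{0\}$ and $[b-2\eta,b]$. This proves (b).

For (c), put $y=(Q_S-w)^{-1}v^S$, which vanishes on $S$. The difference of the resolvents, applied to $v^S$, is $-(Q-w)^{-1}(Q-Q_S)y$. The vector $(Q-Q_S)y$ is supported on $S$, where it equals $\Xi_S(\Xi^Ty/N)$. Now $\Xi^Ty/N$ depends only on the rows outside $S$ and has length at most $C\|v^S\|$. The second bound in (F3) finishes the proof.
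\end{proof}

In particular, let $d$ be supported on a set $S$ of at most $\delta N$ nodes, with $|d_i|\le2$. If $|J\cup S|\le\sigma N\le\sigma_0N$, part (a) gives
\begin{equation}
\|(\varphi(Q)^\circ d)_J\|\le C[\varphi]\,\omega(\sigma)\sqrt\delta . \label{sparse}
\end{equation}

\subsection{The pulse cycle and its action on a stored pattern}

We will choose first $K$ and then $\Gamma_0$ large, depending only on $\alpha$. For $\Gamma\ge\Gamma_0$ put
\[
\delta=e^{-K\Gamma},\qquad \delta'=e^{-5\eta\Gamma}\delta,\qquad g=\delta^{-4},\qquad \vartheta=e^{-4\eta\Gamma}.
\]
The \emph{cycle of depth $\Gamma$} has four stages:
\begin{enumerate}
\item $\gamma=-g$ for a time $\Gamma/g$;
\item $\gamma=0$ for a time $\tau$, where $e^{2\tau}-1=e^{-(b+2\alpha-4\eta)\Gamma}$;
\item $\gamma=+g$ for a time $\Gamma/g$;
\item $\gamma=0$ for a time $T$, where $e^{-2T}=\delta'/25$.
\end{enumerate}
The schedule consists of the cycles of depths $\Gamma_n=\lambda^n\Gamma_0$, $n=0,1,\dots$, with $\lambda=1+5\eta/K$. The value $\delta'$ of each cycle is then the value $\delta$ of the next.

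At zero coupling each node follows the flow
\begin{equation}
\phi_t(x)=e^tx\,[1+(e^{2t}-1)x^2]^{-1/2}. \label{flow}
\end{equation}
With $\alpha_N=p/N$ and $\beta=(e^{2\tau}-1)e^{2\alpha_N\Gamma}$, this gives
\begin{equation}
\phi_\tau(e^{\alpha_N\Gamma}y)=e^{\tau+\alpha_N\Gamma}\,[y-\psi(y)],\qquad \psi(y)=y-y(1+\beta y^2)^{-1/2}. \label{pause}
\end{equation}
The function $\psi$ is odd, and $0\le\psi'(y)\le\min\{1,\frac32\beta y^2\}$. For large $N$ we have $2|\alpha_N-\alpha|\le\eta$, and so
\begin{equation}
e^{-(b-3\eta)\Gamma}\le\beta\le e^{-(b-5\eta)\Gamma}\le1 . \label{beta}
\end{equation}
Consequently $\psi(y)\ge\beta y^3/4$ for $0\le y\le1$.

Put $D=e^{-\Gamma Q}$ and $E=e^{\Gamma Q}$. For a stored pattern $\xi$, define $y^0=D\xi$ and $v=\psi(\chi(y^0))$, where $\chi$ truncates each component to $[-\vartheta,\vartheta]$. The vector $Ev$ represents the distortion of an uncorrupted pattern by the first three stages. We need to know that it is small at nearly every node.

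\begin{lemma}\label{clean}
W.h.p. the following hold for every stored pattern and every $\Gamma=\Gamma_n$. For all $\varphi$ and $|S|\le\sigma_0N$,
\begin{equation}
\|(\varphi(Q)\xi)_S\|+\|(\varphi(Q)v)_S\|\le C\Gamma[\varphi]\omega_S . \label{spread}
\end{equation}
The sets $J_0=\{i:|y_i^0|>\vartheta\}$ and $J_1=\{i:|(Ev)_i|>1/10\}$ have at most $\delta^2N$ elements each.
\end{lemma}

\begin{proof}
We use Lemma \ref{matrix}(c) twice for each pattern and depth. The total exceptional probability is at most $2p\sum_nN^{-3\Gamma_n}=o(1)$.

Let $\xi^S=\xi_{S^c}$. Since $\|\xi-\xi^S\|\le\omega_S$,
\begin{equation}
\|\varphi(Q)\xi-\varphi(Q_S)\xi^S\|\le C\Gamma[\varphi]\omega_S . \label{xi}
\end{equation}
The second vector vanishes on $S$, which gives the first half of (\ref{spread}).

Put $y^S=e^{-\Gamma Q_S}\xi^S$. The vectors $\xi$ and $\xi^S$ lie in the ranges of $Q$ and $Q_S$. To compare $y^0$ with $y^S$, we may therefore take $\varphi=0$ on the component of $\Omega$ around zero and $\varphi(w)=e^{-\Gamma w}$ on the other. Then $[\varphi]=e^{-7\eta\Gamma}$, and for large $\Gamma_0$, (\ref{xi}) gives
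\begin{equation}
\|y^0_S\|\le\|y^0-y^S\|\le e^{-6\eta\Gamma}\omega_S . \label{y0}
\end{equation}
Next let $v^S=\psi(\chi(y^S))$. The bound on $\psi'$ gives $\|v^S\|\le\beta\vartheta^3$ and $\|v-v^S\|\le\beta\vartheta^3\omega_S$. A second use of Lemma \ref{matrix}(c) yields
\[
\|(\varphi(Q)v)_S\|\le C\Gamma[\varphi]\beta\vartheta^3\omega_S .
\]
This completes (\ref{spread}). With $\varphi(w)=e^{\Gamma w}$ and (\ref{beta}), it also gives $\|(Ev)_S\|\le C\Gamma e^{-6\eta\Gamma}\omega_S$.

Now let $S$ be a nonempty subset of $J_0$ or of $J_1$, with $\sigma N\le\sigma_0N$ elements. The last bound and (\ref{y0}) imply $\ln(e/\sigma)\ge e^{4\eta\Gamma}$. If $\Gamma_0$ is large enough in terms of $K$, this forces $\sigma\le\delta^2<\sigma_0/2$. Hence neither set contains $\lfloor\sigma_0N\rfloor$ elements, and both obey the stated bound.
\end{proof}

\subsection{Error correction in one cycle}

The rest of the argument is deterministic, on the events of Lemmas \ref{matrix} and \ref{clean}. Call a vector \emph{negligible} if its norm is at most $e^{C\Gamma}\delta^{3/4}$. The constants $C$ do not depend on $K$. We choose $K$ so large that all negligible vectors below have norm at most $e^{-3\eta\Gamma}\sqrt\delta$, and all sets of size $e^{C\Gamma}\delta N$ below have at most $\sigma_0N$ elements.

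Since $f'\le1$, the first two stages expand distances by at most $e^{C\Gamma}$. The third expands them by at most
\begin{equation}
e^{(b-\alpha_N)\Gamma+\Gamma/g}\le2e^{(b-\alpha_N)\Gamma}. \label{lip}
\end{equation}
We first check that the local force can be ignored during a pulse, even though a few components of the state may be very large.

\begin{lemma}\label{pulse}
Let $d$ and $u$ be supported on a set of at most $\delta N$ nodes, with entries at most $2$ in size. Suppose a pulse $\gamma=\pm g$ starts from
\[
x=\varphi_1(Q)\xi+\varphi_2(Q)v+\varphi_3(Q)d+\varphi_4(Q)u,\qquad [\varphi_j]\le e^{C\Gamma}.
\]
Then it ends at $e^{\pm\Gamma W}x$, up to a negligible vector.
\end{lemma}

\begin{proof}
Let $y(t)=e^{\gamma tW}x$. During the pulse, both $y$ and $Wy$ have the displayed form, with a larger $C$. In particular $\|y\|\le e^{C\Gamma}$. With $R=e^{C\Gamma}/\delta$, the set $J(t)=\{i:|y_i|>R\}$ has at most $\delta^2N$ elements.

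The vectors $y_J$ and $(Wy)_J$ are negligible. For the terms in $\xi$ and $v$ this follows from (\ref{spread}). For those in $d$ and $u$, the diagonal of $\varphi(Q)$ contributes at most $2[\varphi]\delta$, and the rest is bounded by (\ref{sparse}).

Let $\hat y$ be $y$ truncated to $[-R,R]$. For almost every $t$,
\[
\dot{\hat y}-f(\hat y)-\gamma W\hat y=\gamma W(y-\hat y)-\gamma(Wy)_J-f(\hat y).
\]
The pulse lasts a time $\Gamma/g$, and $R^3/g=e^{3C\Gamma}\delta$. So the time integral of the norm of the right side is at most $e^{C\Gamma}\delta^{3/4}$. Gronwall's inequality, using only $f'\le1$, shows that the true solution differs negligibly from $\hat y$, and hence from $y$.
\end{proof}

\begin{lemma}\label{cycle}
The cycle of depth $\Gamma=\Gamma_n$ takes every state that is $\delta$-close to a stored pattern $\xi$ to a state that is $\delta'$-close to it.
\end{lemma}

\begin{proof}
Up to a vector of norm at most $\delta$, the initial state is $\xi+d$. Here $d$ is supported on a set $S$ of at most $\delta N$ nodes, and $-2\le\xi_id_i\le0$.

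\emph{Stages 1 and 2.} By Lemma \ref{pulse} and (\ref{pause}), the state after the pause is, up to a negligible vector,
\[
e^{\tau+\alpha_N\Gamma}[y-\psi(y)],\qquad y=D(\xi+d).
\]
Write $y_i=y_i^0+D_{ii}d_i+\tilde d_i$, where $\tilde d=D^\circ d$ has norm at most $2\sqrt\delta$. Decompose
\[
\psi(y)=v+u+r,\qquad u_i=\psi\big(\chi(y_i^0)+D_{ii}d_i\big)-\psi\big(\chi(y_i^0)\big).
\]
The vector $u$ is supported on $S$, and $-2\le\xi_iu_i\le0$.

To bound $r$, let $J=S\cup J_0\cup\{i:|\tilde d_i|>\vartheta\}$. This set has at most $6\delta\vartheta^{-2}N$ elements. On $J$ we have $|r_i|\le|y_i^0-\chi(y_i^0)|+|\tilde d_i|$, and the first term vanishes outside $J_0$. So $r_J$ is negligible, by (\ref{y0}) and (\ref{sparse}). Outside $J$,
\[
|r_i|=|\psi(y_i^0+\tilde d_i)-\psi(y_i^0)|\le6\beta\vartheta^2|\tilde d_i| ,
\]
so that $\|r_{J^c}\|\le12\beta\vartheta^2\sqrt\delta$.

\emph{Stage 3.} Apply Lemma \ref{pulse} to the state $e^{\tau+\alpha_N\Gamma}(y-v-u)$, and use (\ref{lip}) for the remainder. By (\ref{beta}), $e^{b\Gamma}\beta\vartheta^2\le e^{-3\eta\Gamma}$. The state after the second pulse is therefore
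\begin{equation}
x=e^\tau(\xi+d-Eu-Ev)+r',\qquad \|r'\|\le Ce^{-3\eta\Gamma}\sqrt\delta . \label{echo}
\end{equation}
The diagonal part of $Eu$ is the correcting kick. We claim that at every node
\begin{equation}
\xi_i(\xi_i+d_i-E_{ii}u_i)\ge\tfrac12 . \label{kick}
\end{equation}
If $\xi_id_i\ge-\frac12$, this follows from $\xi_iu_i\le0$. Otherwise Lemma \ref{matrix}(b) gives, for large $\Gamma_0$,
\[
-\xi_iu_i\ge\psi(q/2-\vartheta)-\psi(\vartheta)\ge\beta q^3/300 .
\]
Since $\beta E_{ii}\ge qe^{\eta\Gamma}$, the kick $-\xi_iE_{ii}u_i$ exceeds $2$, and (\ref{kick}) follows.

The remaining terms in (\ref{echo}) are large at very few nodes. The set $J_2=\{i:|(E^\circ u)_i|>1/10\}$ has at most $e^{C\Gamma}\delta N$ elements, because $\|E^\circ u\|\le2e^{b\Gamma}\sqrt\delta$. By (\ref{sparse}), $(E^\circ u)_{J_2}$ is then negligible. This improves the count to $|J_2|\le100e^{-6\eta\Gamma}\delta N$. Likewise $J_3=\{i:|r'_i|>1/10\}$ has at most $Ce^{-6\eta\Gamma}\delta N$ elements. With Lemma \ref{clean}, for large $\Gamma_0$,
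\[
|J_1\cup J_2\cup J_3|\le e^{-5\eta\Gamma}\delta N=\delta'N .
\]
Outside this set, (\ref{echo}) and (\ref{kick}) give $\xi_ix_i\ge1/5$.

\emph{Stage 4.} By (\ref{flow}), $|\phi_T(x)|\le(1-e^{-2T})^{-1/2}\le1+\delta'$ for every real $x$. For $x\ge1/5$ we also have $\phi_T(x)\ge(1+24e^{-2T})^{-1/2}\ge1-\delta'$. The final state is thus $\delta'$-close to $\xi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Let $t_n$ be the end of the first $n$ cycles and let $\delta_0=e^{-K\Gamma_0}$. Induction with Lemma \ref{cycle} proves the first assertion.

When $\delta_n<1/N$ there are no exceptional nodes, so all signs are correct, and at zero coupling (\ref{flow}) carries the state to $\xi^\mu$. For the first such $n$ we have $K\Gamma_{n-1}\le\ln N$. The pulse heights used so far are at most $\delta_{n-1}^{-4}\le N^4$. A cycle lasts a time $O(K\Gamma)$ and the depths grow geometrically, so $t_n=O(\ln N)$. This proves (a).

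For (b), choose $n\ge1$ with $\delta_n\le\epsilon$. A $\delta_n$-close state is $\delta_0$-close, so the first $n$ cycles can be repeated indefinitely.
\end{proof}

\section{Conclusions}

We have found that the capacity of the Hebbian BGN depends on how its coupling is operated. At fixed coupling, bistability protects correct and incorrect signs alike, and the response of the nodes amplifies the crosstalk. For the inputs of Theorem \ref{T1}, the result is an exact trade-off between capacity and the number of errors, on the scale $N/\ln N$. Nonnegative schedules leave an error floor at extensive loading, at every fixed time. Pulses of both signs give error-free retrieval at every loading below one pattern per node. They use the two properties by which the BGN differs from the HN: the unsaturated output makes a fast pulse reversible, and the double well holds the corrected signs once the coupling is switched off.

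Several questions remain. The radius $\delta_0$ in Theorem \ref{T3} is small, and the pulses are strong and accurately balanced. We have not optimized them, or examined the effect of noise. We have also proved no upper bound on the capacity for schedules of both signs. Finally, Theorem \ref{T2}, and Theorem \ref{T1} for $c\ge\frac32c_*$, concern bounded times. We expect those errors to be permanent as well, but have not shown this.

\begin{thebibliography}{99}

\bibitem{Hopfield} J.J. Hopfield, Proc. Natl. Acad. Sci. USA \textbf{79}, 2554 (1982).

\bibitem{MPRV} R.J. McEliece, E.C. Posner, E.R. Rodemich and S.S. Venkatesh, IEEE Trans. Inf. Theory \textbf{33}, 461 (1987).

\bibitem{Newman} C.M. Newman, Neural Networks \textbf{1}, 223 (1988).

\bibitem{KP} J. Koml\'os and R. Paturi, Neural Networks \textbf{1}, 239 (1988).

\bibitem{AGS} D.J. Amit, H. Gutfreund and H. Sompolinsky, Phys. Rev. Lett. \textbf{55}, 1530 (1985).

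\bibitem{CM} V. Chinarov and M. Menzinger, Biosystems \textbf{55}, 137 (2000).

\bibitem{MM1} P.N. McGraw and M. Menzinger, Bistable Gradient Networks in the Thermodynamic Limit, arXiv:cond-mat/0203568.

\bibitem{MM2} P.N. McGraw and M. Menzinger, Bistable Gradient Networks II: Storage Capacity and Behaviour Near Saturation, arXiv:cond-mat/0205465.

\bibitem{PGD} L. Personnaz, I. Guyon and G. Dreyfus, J. Physique Lett. \textbf{46}, L359 (1985).

\bibitem{KS} I. Kanter and H. Sompolinsky, Phys. Rev. A \textbf{35}, 380 (1987).

\bibitem{FAB} A. Fachechi, E. Agliari and A. Barra, Neural Networks \textbf{112}, 24 (2019).

\bibitem{Stojnic} M. Stojnic, Capacity of dreaming Hopfield dynamics -- an RDT view, arXiv:2612.07754.

\bibitem{Morita} M. Morita, Neural Networks \textbf{6}, 115 (1993).

\bibitem{YA} H.-F. Yanai and S. Amari, IEEE Trans. Neural Networks \textbf{7}, 803 (1996).

\bibitem{KM} Y. Kabashima and K. Mimura, Dynamical mean field approach to associative memory model with non-monotonic transfer functions, arXiv:2510.19146.

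\bibitem{gating} Neuromodulation-inspired gated associative memory networks: extended memory retrieval and emergent multistability, arXiv:2512.13859.

\bibitem{YS} H. Yanai and Y. Sawada, Neural Networks \textbf{3}, 223 (1990).

\bibitem{KO} T. Kohonen and E. Oja, Biol. Cybern. \textbf{21}, 85 (1976).

\bibitem{CT} E.J. Cand\`es and T. Tao, IEEE Trans. Inf. Theory \textbf{51}, 4203 (2005).

\bibitem{Hahn} E.L. Hahn, Phys. Rev. \textbf{80}, 580 (1950).

\bibitem{MPV} M. M\'ezard, G. Parisi and M. Virasoro, Spin Glass Theory and Beyond. World Scientific, Singapore, 1987.

\bibitem{Han} Q. Han, Entrywise dynamics and universality of general first order methods, arXiv:2406.19061 (version of June 2025).

\bibitem{Vershynin} R. Vershynin, High-Dimensional Probability. Cambridge University Press, 2018, Theorem 4.6.1.

\bibitem{BS} Z. Bai and J.W. Silverstein, Spectral Analysis of Large Dimensional Random Matrices, 2nd ed. Springer, New York, 2010.

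\bibitem{RV1} M. Rudelson and R. Vershynin, Comm. Pure Appl. Math. \textbf{62}, 1707 (2009).

\bibitem{RV2} M. Rudelson and R. Vershynin, Electron. Commun. Probab. \textbf{18}, no. 82 (2013).

\end{thebibliography}
\end{document}
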